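# Sharp optimality thresholds for sparse and risk diversification portfolio selection with a convex quadratic part

Claude

*Autonomous unpublished manuscript*

## Abstract

The JMV model of Li and Zhang adds a quartic risk diversification penalty and a concave sparsity penalty to the mean-variance objective. Their main theorem asserts that, for suitable parameters, every KKT point is a local minimizer. We give a two-asset counterexample and prove a sharp replacement. We assume that the quadratic part of the objective is strictly convex on the budget hyperplane, and we measure the quartic part by an explicit number $C$. If $C\le1$, the KKT point is unique and globally optimal. For arbitrary $C$, a KKT point $x$ is the unique global minimizer if $C(\|x\|^2+2\|x\|_\infty)<3$. Moreover, every KKT point is globally optimal once its $k>C/4$ largest positions are held fixed. None of these constants can be improved. Under the same assumption, we prove a global linear rate for the accelerated proximal gradient (APG) algorithm with position limits below $1/C$. For $C\ge1$, we compute an $\epsilon$-global minimizer for $n$ assets in $(CnB/\epsilon)^{O(\sqrt C)}$ steps, where $B\ge\epsilon$ bounds the data. Under the exponential time hypothesis, the order $\sqrt C$ of the exponent is optimal.

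**Keywords** Sparse portfolio selection · Marginal risk · Global optimality · Linear convergence · Parameterized complexity

## 1 Introduction

A mean-variance portfolio [10] may draw most of its risk from a few assets. Spreading that risk protects the investor, but each additional position has a cost. Models that balance these two aims are usually non-convex, so one needs to know whether a computed stationary portfolio is optimal.

Zhu et al. [15] attributed the portfolio variance to individual assets through the marginal risk, and controlled it by branch-and-bound. Maillard et al. [9] studied portfolios with equal risk contributions. Wu et al. [14] combined risk parity with sparsity through successive convex optimization.

Li and Zhang [8] joined marginal risk and sparsity in the JMV model. Their Theorem 1 states that a KKT point is a local minimizer whenever $4\lambda_1\theta\le1$ and $2\lambda_2\omega\le\sigma$; the notation is recalled below. From this they deduce linear convergence of the APG algorithm of Wen et al. [13] to a local minimizer.

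The closest later work is that of Li et al. [7], who treat the model without the sparsity penalty. They report parameter conditions under which all KKT points are local or global minimizers. Only a summary of [7] was available to us, so we do not compare constants. Most of our results also cover instances that have non-optimal KKT points, which no statement of that form can reach. For such instances, the general scheme of de Klerk et al. [4] uses $n^{O(1/\epsilon)}$ evaluations for relative accuracy $\epsilon$.

In this paper we assume that the quadratic part of JMV is strictly convex on the budget hyperplane. The contributions are as follows.

First, we prove five optimality thresholds in terms of one computable number $C$ (Theorem 1). They include a global optimality certificate that uses only $C$ and the portfolio weights. They also include a restricted global optimality property of every KKT point, however large $C$ is. We show that Theorem 1 of [8] is false as stated (Example 1) and that all five thresholds are best possible (Theorem 4).

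Then, we turn to computation. We give an explicit linear rate for APG under position limits below $1/C$ (Theorem 2). Without position limits, we give a global approximation algorithm whose exponent is $O(\sqrt C)$, independent of the accuracy (Theorem 3). This order is optimal under the exponential time hypothesis (Theorem 5).

Section 2 fixes the notation and Sect. 3 proves the main theorem. Section 4 presents the algorithms. Sections 5 and 6 contain the worst-case examples and the complexity lower bound, and Sect. 7 concludes.

## 2 Preliminaries

There are $n\ge2$ assets with mean vector $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})\succ0$. Let $e$ be the all-ones vector, let $\|\cdot\|$ be the Euclidean norm, and put
$$X=\{x\ge0: e^\top x=1\},\qquad T=\{h:e^\top h=0\}.$$

**Definition 1** [15] The marginal risk of asset $i$ is
$$MR_i(x)=x_i(Ax)_i,\qquad A_{ij}=\frac{2\sigma_{ii}\sigma_{ij}}{\sigma_{ii}+\sigma_{jj}}.$$

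Since $A+A^\top=2\Sigma$, the marginal risks sum to $x^\top\Sigma x$. If all variances are equal, then $A=\Sigma$.

Given a target $\theta>0$ and weights $w_i>0$, let $W=\operatorname{diag}(w_i^2)$. The two penalties of [8] are
$$R(x)=\sum_i(MR_i(x)-\theta)^2,\qquad S(x)=2\sum_iw_i|x_i|-x^\top Wx.$$
We write $\sigma$ for the smallest eigenvalue of $\Sigma$ and $\omega$ for the largest eigenvalue of $W$. In [8] these eigenvalues are taken on a principal submatrix determined by the KKT point. The two conventions agree when all weights of that point are positive; see also Remark 1.

## 3 JMV model and optimality theory

For $\tau,\lambda_1,\lambda_2\ge0$, the model is
$$\text{JMV}\qquad\min_{x\in X}\ x^\top\Sigma x-\tau\mu^\top x+\lambda_1R(x)+\lambda_2S(x).$$
Up to an additive constant, its objective on $X$ equals
$$F(x)=x^\top Hx+q^\top x+\lambda_1\sum_i x_i^2(Ax)_i^2,\tag{1}$$
where $H=(1-2\lambda_1\theta)\Sigma-\lambda_2W$ and $q=2\lambda_2w-\tau\mu$. A point $x^*\in X$ is a KKT point exactly when $\nabla F(x^*)^\top(y-x^*)\ge0$ for all $y\in X$.

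**Assumption 1** The matrix $H$ is positive definite on $T$.

Under this assumption, $\langle h,h'\rangle_H=h^\top Hh'$ is an inner product on $T$. Define $\xi_i\in T$ and $C$ by
$$\langle\xi_i,h\rangle_H=\sqrt{3\lambda_1}\,(Ah)_i\quad(h\in T),\qquad C=\max_i\|\xi_i\|_H^2 .$$
Thus $C$ is obtained by solving linear systems, and it does not depend on $\mu$ or $\tau$.

Since $W\preceq(\omega/\sigma)\Sigma$, Assumption 1 holds whenever $2\lambda_1\theta+\lambda_2\omega/\sigma<1$. This triangle contains the rectangle $4\lambda_1\theta\le1$, $2\lambda_2\omega\le\sigma$, except for the corner where both bounds are attained. On the triangle, the Cauchy–Schwarz inequality gives
$$C\le\frac{3\lambda_1\kappa}{1-2\lambda_1\theta-\lambda_2\omega/\sigma},\qquad \kappa=\max_i(A\Sigma^{-1}A^\top)_{ii}.\tag{2}$$
If all variances equal $d$, then $\kappa=d$. With unequal variances, $\kappa$ also depends on the conditioning of $\Sigma$ and can be much larger.

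**Theorem 1** *Suppose that Assumption 1 holds, and let $x^*$ be a KKT point of the JMV model.*

1. *If $C\le1$, then $x^*$ is the only KKT point and the unique global minimizer.*
2. *If $C(\|x^*\|^2+2\|x^*\|_\infty)<3$, then $x^*$ is the unique global minimizer. This holds in particular if $C\|x^*\|_\infty<1$.*
3. *If $C\|x^*\|^2<1$, then $x^*$ is a strict local minimizer.*
4. *Let $J$ index $k$ largest entries of $x^*$, where $k>C/4$. Then $x^*$ is the unique global minimizer on $\{y\in X:y_J=x^*_J\}$.*
5. *If $C\le j^2$ for a positive integer $j$, then $\nabla^2F(x^*)$ has fewer than $j$ negative eigenvalues on $T$.*

**Proof of Theorem 1** For any $x,y$, put $h=y-x$, $p=Ax$ and $g=Ah$. Then
$$MR_i(y)-MR_i(x)=p_ih_i+y_ig_i,$$
and the part of this expression that is linear in $h$ is $p_ih_i+x_ig_i$. The first-order Taylor remainder of $MR_i^2$ is therefore
$$(p_ih_i+y_ig_i)^2+2x_ip_ih_ig_i.$$
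Completing the square in $p_ih_i$ gives the identity
$$F(y)-F(x)-\nabla F(x)^\top h=h^\top Hh+\lambda_1\sum_i\Big[\big(p_ih_i+(x_i+y_i)g_i\big)^2-x_i(x_i+2y_i)g_i^2\Big].\tag{3}$$
Its second-order part is
$$\tfrac12h^\top\nabla^2F(x)h=h^\top Hh+\lambda_1\sum_i\big[(p_ih_i+2x_ig_i)^2-3x_i^2g_i^2\big].\tag{4}$$
For $h\in T$ we have $3\lambda_1g_i^2\le C\|h\|_H^2$. Hence, for $x,y\in X$,
$$F(y)\ge F(x)+\nabla F(x)^\top h+\Big[1-\frac C3\big(\|x\|^2+2x^\top y\big)\Big]\|h\|_H^2.\tag{5}$$

Now take $x=x^*$, so that the gradient term is nonnegative.

*Parts 1–3.* If $y\ne x$, then $\|x\|^2\le1$ and $x^\top y<1$. So for $C\le1$ every KKT point is the unique global minimizer, which proves part 1. Part 2 follows from $x^\top y\le\|x\|_\infty$ and $\|x\|^2\le\|x\|_\infty$. Part 3 follows because the bracket in (5) tends to $1-C\|x\|^2$ as $y\to x$.

*Part 4.* For $i\in J$ we have $h_i=0$, so the $i$th bracket in (3) equals $x_i^2g_i^2\ge0$. Let $u=\min_{i\in J}x_i$. Outside $J$, every entry of $x$ is at most $u$, and both $x$ and $y$ have total weight at most $1-ku$. As in the standard tail estimate of sparse approximation [5, Chap. 2],
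$$\sum_{i\notin J}x_i(x_i+2y_i)\le3u(1-ku)\le\frac3{4k}.$$
Thus (3) gives $F(y)-F(x)\ge(1-C/(4k))\|h\|_H^2$.

*Part 5.* Define $D:(T,\|\cdot\|_H)\to\mathbb R^n$ by $(Dh)_i=x_i\langle\xi_i,h\rangle_H$. By (4), at every $x\in X$,
$$\tfrac12h^\top\nabla^2F(x)h\ge\|h\|_H^2-\|Dh\|^2\qquad(h\in T).\tag{6}$$
The map $D$ is a sum of maps of rank at most one, with norms $x_i\|\xi_i\|_H$. Its singular values therefore sum to at most $\sqrt C$, and the $j$th largest is at most $\sqrt C/j\le1$. If the Hessian were negative definite on a $j$-dimensional subspace of $T$, then (6) would force that singular value to exceed $1$. □

**Remark 1** Let $E$ be the set of assets whose nonnegativity multiplier at $x^*$ vanishes. Both $x^*$ and all critical directions are supported in $E$. By (4) and the second-order sufficient condition, part 3 remains true when Assumption 1 and $C$ refer only to the assets in $E$.

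**Remark 2** Theorems 1–3 use only the form (1), with an arbitrary matrix $A$. Taking $A=\Sigma$ covers the usual risk contributions $x_i(\Sigma x)_i$ with a fixed target $\theta$. In that case $\kappa=\max_i\sigma_{ii}$ for every covariance matrix.

## 4 Algorithms for the JMV model

### 4.1 APG algorithm with position limits

For $1/n\le u\le1$, let $X_u=\{x\in X:x\le ue\}$, and let $\Pi_u$ be the Euclidean projection onto $X_u$. It is given by $\Pi_u(z)_i=\min\{u,\max\{0,z_i-\nu\}\}$, with $\nu$ chosen to meet the budget. Choose $L\ge l\ge0$ such that $-lI\preceq\nabla^2F\preceq LI$ on the convex set $2X-X$.

**Algorithm 1** Take $x^{-1}=x^0\in X_u$, and take $\beta_k\ge0$ with $\chi:=\sup_k\beta_k^2(L+l)/L<1$. Iterate
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\Pi_u\big(y^k-\nabla F(y^k)/L\big).$$

For $u=1$ this is the iteration used in [8, 13].

### 4.2 Convergence of the APG algorithm

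**Theorem 2** *Suppose that Assumption 1 holds and $Cu<1$. Put $\alpha=(1-Cu)\min\{h^\top Hh:h\in T,\ \|h\|=1\}$. Then $F$ has a unique minimizer $\bar x$ on $X_u$, and*
$$\alpha\|x^k-\bar x\|^2\le F(x^k)-F(\bar x)\le\Big(1+\frac{(1-\chi)\alpha}{12L}\Big)^{-k}\big(F(x^0)-F(\bar x)\big).$$
*If $X_u$ contains a KKT point of JMV, then $\bar x$ is the unique global minimizer on all of $X$. This is the case when $u=1$ or $\|\bar x\|_\infty<u$.*

**Proof of Theorem 2** On $X_u$ we have $\|x\|^2+2x^\top y\le3u$, so (5) gives
$$F(y)\ge F(x)+\nabla F(x)^\top(y-x)+\alpha\|y-x\|^2\qquad(x,y\in X_u).\tag{7}$$
This proves uniqueness and the first inequality. Global optimality on $X$ follows from part 2 of Theorem 1. If $u=1$ or no position limit is active, then $\bar x$ is itself a KKT point of JMV.

For the rate we use the Lyapunov function of [13]. Let $\Delta_k=\|x^k-x^{k-1}\|$. The Hessian bounds and the strong convexity of the projection subproblem give
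$$F(x^{k+1})+\tfrac L2\Delta_{k+1}^2\le F(x^k)+\tfrac{L+l}2\|x^k-y^k\|^2\le F(x^k)+\tfrac{\chi L}2\Delta_k^2.$$
Hence $\mathcal E_k=F(x^k)-F(\bar x)+\frac{(1+\chi)L}4\Delta_k^2$ satisfies
$$\mathcal E_k-\mathcal E_{k+1}\ge\tfrac{(1-\chi)L}4(\Delta_k^2+\Delta_{k+1}^2).\tag{8}$$

Put $s=\nabla F(x^{k+1})-\nabla F(y^k)-L(x^{k+1}-y^k)$. Then $\|s\|\le2L(\Delta_k+\Delta_{k+1})$, and optimality of the projection gives
$$\nabla F(x^{k+1})^\top(\bar x-x^{k+1})\ge s^\top(\bar x-x^{k+1}).$$
With (7), this yields $F(x^{k+1})-F(\bar x)\le\|s\|^2/(4\alpha)$. Also $2\alpha\le L$, by (6) at $x=e/n$. Therefore
$$\mathcal E_{k+1}\le\frac{3L^2}{\alpha}(\Delta_k^2+\Delta_{k+1}^2).$$
Combining this with (8) proves the rate. □

### 4.3 A global algorithm without position limits

For $C\ge1$ we search a grid in a small subspace that accounts for the negative curvature, as Vavasis [12] did for quadratic programs. Here the subspace depends on the unknown minimizer. The next lemma shows that it can be spanned by a few of the vectors $\xi_i$, so that it can be enumerated.

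The lemma is a column selection bound, proved by the barrier method of Batson et al. [1]. See Cai et al. [2] for closely related bounds.

**Lemma 1** *Let $y_1,\dots,y_n$ lie in a Euclidean space, with $\sum_i\|y_i\|\le r$ and $r>0$. For each integer $s\ge1$ there is an index set $I$ with $|I|\le2s$ such that*
$$\sum_i\langle y_i,h\rangle^2\le\frac{r^2}{4s^2}\|h\|^2\quad\text{whenever }h\perp y_i\text{ for all }i\in I.$$

**Proof of Lemma 1** We may assume $n>s$. Put the indices of the $s$ longest vectors into $I$. By the tail estimate used in part 4 of Theorem 1, the squared norms of the remaining vectors sum to at most $\Phi=r^2/(4s)$.

For a subspace $U$, let $M_U=\sum(P_Uy_i)(P_Uy_i)^\top$, viewed as an operator on $U$. Here $P_U$ is the orthogonal projection and the sum runs over the remaining vectors. Call $(U,t)$ *admissible* if
$$\mathrm{Id}-tM_U\succ0\quad\text{and}\quad\operatorname{tr}\big[M_U(\mathrm{Id}-tM_U)^{-1}\big]\le\Phi.$$
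The whole space with $t=0$ is admissible.

Fix $0<\delta<1/\Phi$, and let $(U,t)$ be admissible with $M_U\ne0$. Every eigenvalue of $M_U(\mathrm{Id}-tM_U)^{-1}$ is below $1/\delta$, so $\mathrm{Id}-(t+\delta)M_U\succ0$. Let $Q$ be the inverse of this operator. Let $\rho_j$ be the eigenvalues of $M_UQ$, and put $S_1=\sum\rho_j$ and $S_2=\sum\rho_j^2$.

Admissibility says that $\sum\rho_j/(1+\delta\rho_j)\le\Phi$. By Cauchy–Schwarz, $S_1^2\le\Phi(S_1+\delta S_2)$, and so
$$S_1-S_2/S_1\le\Phi.$$
For $y=P_Uy_i\ne0$, the compression of $Q^{-1}$ to $U'=U\cap y^\perp$ has inverse $Q-Qyy^\top Q/(y^\top Qy)$. The trace associated with $(U',t+\delta)$ is therefore
$$S_1-\frac{y^\top QM_UQy}{y^\top Qy}.$$
Summed over $i$, the numerators give $S_2$ and the denominators give $S_1$. Thus some $i$ makes $(U',t+\delta)$ admissible, and we add it to $I$.

After at most $s$ such steps, $\|M_U\|\le1/(s\delta)$. There are only finitely many index sets, so letting $\delta\uparrow1/\Phi$ gives one with $\|M_U\|\le\Phi/s=r^2/(4s^2)$. □

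Let $B\ge\max\{\|H\|_2,\max_X\|\nabla F\|\}$ and $0<\epsilon\le B$. Put $m=2\lceil\sqrt C\rceil$ and $t=\epsilon/(18CB)$. For an index set $I$, let $P_I$ be the $H$-orthogonal projection of $T$ onto $\operatorname{span}\{\xi_i:i\in I\}$. Define
$$N_I(x)=\max\Big\{\Big(\sum_ix_i^2\langle\xi_i,h\rangle_H^2\Big)^{1/2}:h\in T,\ P_Ih=0,\ \|h\|_H\le1\Big\},$$
$$G_{I,z}(x)=F(x)+2C\,\|P_I(x-e/n)-z\|_H^2.$$
The function $N_I$ is a seminorm, and $N_I(x)\le\sqrt C\|x\|$.

For $|I|\le m$, let $Z_I$ be a $\sqrt{\epsilon/(4C)}$-net of the ball of radius $\sqrt B$ in the range of $P_I$, in the $H$-norm. Projecting a cubic grid of spacing $\sqrt{\epsilon/(Cm)}$ onto the ball gives such a net with at most $(16CmB/\epsilon)^{m/2}$ points.

**Algorithm 2** For every $I$ with $|I|\le m$ and every $z\in Z_I$, start at $x=e/n$ and repeat the following $\lceil t^{-2}\rceil$ times.

- **Step 1.** If $N_I(x)>2/3$, let $g$ be a subgradient of $N_I$ at $x$. Otherwise let $g$ be the Euclidean gradient of $G_{I,z}$ along $T$.
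- **Step 2.** If $g=0$, end this run. Otherwise replace $x$ by $\Pi_1(x-tg/\|g\|)$.

Return the visited point with the smallest value of $F$.

The inner loop is Polyak's switching subgradient method [11]. Each step needs at most one leading singular pair, one gradient and one simplex projection.

**Theorem 3** *Suppose that Assumption 1 holds and $C\ge1$. Algorithm 2 returns $x\in X$ with $F(x)\le\min_XF+\epsilon$. Its number of steps is at most*
$$(n+1)^m\,(16CmB/\epsilon)^{m/2}\,\big\lceil(18CB/\epsilon)^2\big\rceil=(CnB/\epsilon)^{O(\sqrt C)}.$$

**Proof of Theorem 3** The count is immediate. Let $x^*$ be a global minimizer. Apply Lemma 1 to the vectors $x_i^*\xi_i$, with $r=\sqrt C$ and $s=m/2$. It gives $I$ with $|I|\le m$ and $N_I(x^*)\le1/2$. Since $\|x^*-e/n\|_H\le\sqrt B$, some $z\in Z_I$ satisfies $G_{I,z}(x^*)\le F(x^*)+\epsilon/2$. We consider the run for this pair and write $G=G_{I,z}$.

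The set $K=\{x\in X:N_I(x)\le2/3\}$ is convex and contains $x^*$. For $x\in K$ and $h\in T$, splitting $h=(h-P_Ih)+P_Ih$ gives
$$\sum_ix_i^2\langle\xi_i,h\rangle_H^2\le\tfrac89\|h\|_H^2+2C\|P_Ih\|_H^2.$$
By (6), $G$ is convex on $K$. Its gradient along $T$ has norm at most $B+8CB\le9CB$.

Let $x$ be an iterate with $F(x)>F(x^*)+\epsilon$. There are two cases.

- If $x\notin K$, then $g^\top(x-x^*)\ge1/6$ and $\|g\|\le\sqrt C$.
- If $x\in K$, then $g^\top(x-x^*)\ge G(x)-G(x^*)>\epsilon/2$ and $\|g\|\le9CB$.

In both cases $g\neq0$ and $g^\top(x-x^*)\ge t\|g\|$. The step therefore reduces $\|x-x^*\|^2$ by at least $t^2$. Initially this quantity is below $1$, so the run visits an $\epsilon$-optimal point. □

## 5 Worst-case analysis

### 5.1 A two-asset counterexample

The conditions of [8] do not suffice for local optimality, even with the choices of $\tau$ and $\theta$ made in that paper's experiments.

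**Example 1** Let $\tau=\lambda_2=0$ and
$$\Sigma=\begin{pmatrix}55&-7\\-7&1\end{pmatrix}.$$
The minimum variance portfolio holds both assets and has variance $3/35$. The rule of [8, Sect. 5.1] then gives $\theta=3/70$. Take $\lambda_1=1/(4\theta)$. At $x=(t,1-t)$ the marginal risks are
$$m_1=\tfrac{55}4t(5t-1),\qquad m_2=\tfrac14(1-t)(4-5t),$$
and
$$\lambda_1^{-1}\,dF/dt=(\tfrac3{35}+2m_1)m_1'+(\tfrac3{35}+2m_2)m_2'.$$
This equals $\frac{423}{128}-\frac{27}{35}>0$ at $t=\frac1{20}$, and $-2(\frac3{35}+\frac{63}{40})<0$ at $t=\frac1{10}$. Between these values lies a KKT point that is a strict local *maximizer*. APG started there does not move. Thus Theorems 1 and 2 of [8] fail as stated.

The gap in the proof of Theorem 1 of [8] is an estimate that replaces a term quadratic in the direction $h$ by a term quartic in $h$.

### 5.2 Sharpness of the thresholds

Below, "near $\hat x$" means arbitrarily close in the $\ell_1$ norm to $\hat x$ padded with zeros.

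**Theorem 4** *Let $C_0>0$. Each of the following occurs in a JMV instance with $C\le C_0$, $\lambda_2=0$, $4\lambda_1\theta=1$ and equal variances.*

- *(a) If $\hat x$ is a portfolio with $C_0\|\hat x\|^2>1$, some KKT point near $\hat x$ is not a local minimizer.*
- *(b) If $C_0>4k$, some KKT point is not a local minimizer even with its $k$ largest positions fixed.*
- *(c) If $C_0>j^2$, the Hessian at some KKT point has at least $j$ negative eigenvalues on $T$.*
- *(d) If $\hat x$ is a portfolio of the form $(z,z)$ with $C_0(\|\hat x\|^2+2\|\hat x\|_\infty)>3$, some KKT point near $\hat x$ is not a global minimizer.*

Statement (a) shows that part 3 of Theorem 1 is sharp and, with $\hat x$ a vertex, that part 1 is sharp. Statements (b), (c) and (d) do the same for parts 4, 5 and 2.

**Proof of Theorem 4** Choose $C'<C_0$ for which the relevant strict inequality still holds. Set $\lambda_1=C'/6$, $\theta=1/(4\lambda_1)$, $\lambda_2=0$ and $\tau=1$. Then $H=\Sigma/2$.

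It suffices to make (3) or (4) negative, in the required directions, for a positive semidefinite $\Sigma$ with unit diagonal. Indeed, negativity persists after we add a small multiple of the identity to $\Sigma$ and move $x$ slightly into the relative interior of $X$. By (2), we then have $C\le C_0$. Neither (3) nor (4) depends on $\mu$, so we can finally choose $\mu$ to make $\nabla F(x)=0$.

*Statements (a)–(c).* A *block* consists of lead assets of total weight $P>0$ and two groups of $M$ assets of weight zero. Its covariance matrix is $\beta\beta^\top$, where $\beta_i=1$ on the leads and the first group, and $\beta_i=-1$ on the second group. It is uncorrelated with all other assets.

Let $h$ be supported in the block, with entries $-2x_i/P$ on the leads, $5/(2M)$ on the first group and $-1/(2M)$ on the second. Then $e^\top h=0$ and $\beta^\top h=1$. Within the block, $p_i=P\beta_i$ and $g_i=\beta_i$. Hence (4) equals
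$$\frac12\Big(1-C'\sum_{\text{leads}}x_i^2\Big)+\frac{13\lambda_1P^2}{2M}.$$
This is negative for large $M$ in each of the following markets.

- For (a), use one block with lead weights $\hat x$.
- For (b), use $k$ uncorrelated assets of weight $\frac1{2k}+\eta$ and one block with $k$ leads of weight $\frac1{2k}-\eta$, where $\eta>0$ is small.
- For (c), use $j$ blocks, each with one lead of weight $1/j$. The Hessian is block diagonal, so the $j$ directions span a negative definite subspace.

*Statement (d).* Pad $z$ so that it has $m\ge2$ entries. Let $\hat y=(z',z')$, where $z'$ puts weight $1/2$ on a largest entry of $z$. Then
$$C'\sum_i\hat x_i(\hat x_i+2\hat y_i)>3.$$
Perturb $z$ and $z'$ slightly, keeping their sums and this inequality, so that both are positive and $z_i\ne z_i'$ for all $i$. The numbers $b_i=(z_i+z_i')/(z_i-z_i')$ then take both signs. For small $\zeta>0$, put
$$v_i=-v_{m+i}=\Big(\sqrt{1-\zeta^2b_i^2},\ \zeta b_i\Big)^\top,\qquad V=[v_1,\dots,v_{2m}],\qquad\Sigma=V^\top V.$$
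We have $V\hat x=V\hat y=0$, and $V$ maps $T$ onto $\mathbb R^2$. Choose $s,s'\in T$ with $Vs=(0,1/\zeta)^\top$ and $Vs'=(1,1/\zeta)^\top$. For small $\eta>0$, the points $x=\hat x+\eta s$ and $y=\hat y+\eta s'$ lie in $X$.

For this pair, $h^\top\Sigma h=\eta^2$. For $i\le m$ we have $p_i=\eta b_i$ and $g_i=\eta\sqrt{1-\zeta^2b_i^2}$, and both signs are reversed at $m+i$. Divide (3) by $\eta^2$, and let first $\eta\to0$ and then $\zeta\to0$. The squares vanish by the choice of $b_i$. The limit is
$$\frac12\Big(1-\frac{C'}3\sum_i\hat x_i(\hat x_i+2\hat y_i)\Big)<0.\qquad\square$$

## 6 Computational lower bound

The exponential time hypothesis (ETH) states that 3-SAT has no algorithm that is subexponential in the number of variables. Chen et al. [3] proved that, under ETH, no algorithm decides in time $f(k)N^{o(k)}$ whether an $N$-vertex graph has a $k$-clique, for any computable $f$.

Encoding cliques by concave minimization in few variables is a known device; see, for example, [6]. The task here is to realize $k$ concave terms within JMV while keeping $C=O(k^2)$.

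**Theorem 5** *Assume ETH, and let $f$ be computable. No algorithm approximates $\min_XF$ within $\epsilon$ in time $f(C_0)(\ell/\epsilon)^{o(\sqrt{C_0})}$ on all rational JMV instances with bit length $\ell$ and $C\le C_0$. This holds even if $\lambda_2=0$, $4\lambda_1\theta=1$, all variances are equal and $B$ is polynomial in $n$.*

**Proof of Theorem 5** Take a simple graph on $\{1,\dots,N\}$, with $N$ large, and let $2\le k\le N$. All implied constants are absolute.

*Step 1: a continuous problem.* Let $\psi(t)=t^2/(1+t^2)$ and $s_i=1+i/N$. The function $\psi$ takes values in $[0,1]$, is 1-Lipschitz, and satisfies $\psi''\le-1/6$ on $[1,2]$.

Introduce variables $t_a\ge0$ for $1\le a\le k$. Introduce also $Y_{abij}\ge0$ for $a<b$ and ordered adjacent pairs $(i,j)$, subject to $\sum Y\le2k^2$. Let $r$ be the vector that lists, for every $a<b$, the three residuals
$$\sum_{ij}Y_{abij}-1,\qquad\sum_{ij}Y_{abij}s_i-t_a,\qquad\sum_{ij}Y_{abij}s_j-t_b.$$
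Define
$$\Psi=\sum_a\psi(t_a)-\frac1{k-1}\sum Y_{abij}\big(\psi(s_i)+\psi(s_j)\big)+N^{14}\|r\|^2.$$
A clique $i_1,\dots,i_k$ gives $\Psi=0$: take $t_a=s_{i_a}$, take $Y_{abi_ai_b}=1$, and set all other $Y$ to zero.

Conversely, suppose that $\Psi\le N^{-4}$. The middle term is at least $-8k$, so $\|r\|=O(N^{-6})$. For each $a<b$, normalize $(Y_{abij})_{ij}$ to a probability distribution, and let $(Z_{ab},Z_{ab}')$ be the resulting random pair $(s_i,s_j)$. Its means are within $O(N^{-6})$ of $t_a$ and $t_b$.

For a random variable $Z$ in $[1,2]$, strong concavity gives $\psi(\mathbb EZ)-\mathbb E\psi(Z)\ge\operatorname{Var}(Z)/12$. Therefore
$$(k-1)\Psi\ge\frac1{12}\sum_{a<b}\big(\operatorname{Var}Z_{ab}+\operatorname{Var}Z_{ab}'\big)-O(N^{-4}).$$
Each summand is thus $O(N^{-3})$. So for each $a<b$, some edge $(i,j)$ satisfies
$$|s_i-t_a|+|s_j-t_b|=O(N^{-3/2})<\frac1{2N}.$$
At most one vertex $i$ has $|s_i-t_a|<1/(2N)$. The chosen edges therefore agree on their endpoints and form a $k$-clique.

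*Step 2: the market.* Let $f_0,\dots,f_k$ be the standard basis of $\mathbb R^{k+1}$, and let $M=N^7$. Create the following assets, each with a vector $v_i$.

- For each $a$, one lead asset with vector $f_a$ and a hedge group of $M$ assets with vector $-f_a$.
- For each variable $Y_{abij}$, a group of $2M$ assets, half with vector $f_0$ and half with $-f_0$.
- One further group of the latter kind, which serves as slack.

For $x\in X$, let $t_a$ be $8k$ times the weight of lead $a$, and let $Y_{abij}$ be $2k^2$ times the weight of its group. Then $\sum Y\le2k^2$. Using $e^\top x=1$, write $N^7r=Ux$, and write the middle term of $\Psi$, including its sign, as $c^\top x$.

Let $u_i$ be the columns of $U$, and put $\gamma_i=\|u_i\|^2$, $\Gamma=1+\max_i\gamma_i$ and $\eta=1/(N^6n\Gamma^2)$. Define
$$\sigma_{ij}=v_i^\top v_j+\eta-\tfrac12\eta^2\|u_i-u_j\|^2+\eta^3n\Gamma^2\delta_{ij}.$$
The variances are equal and at most $2$. With $V=[v_1,\dots,v_n]$, every $x\in\mathbb R^n$ satisfies
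$$x^\top\Sigma x=\|Vx\|^2+\eta^2\|Ux\|^2+\big[\eta(e^\top x)^2-\eta^2(e^\top x)(\gamma^\top x)\big]+\eta^3n\Gamma^2\|x\|^2.$$
The bracket is at least $-\eta^3n\Gamma^2\|x\|^2/4$, so $\Sigma\succ0$.

Set $\lambda_1=32k^2$, $\theta=1/(4\lambda_1)$, $\lambda_2=0$, $\tau=1$ and $\mu=-\eta^2(\gamma+c)/2$. By (2), $C\le C_0:=384k^2$. The data are rational, and $n$, $\ell$, $B$ and $1/\eta$ are bounded by a fixed polynomial in $N$.

*Step 3: comparison of the values.* For $x\in X$, put $z=Vx/\eta$. Then $(\Sigma x)_i=\eta(1+v_i^\top z+\rho_i)$, where
$$|\rho_i|\le2\eta\Gamma+\eta^2n\Gamma^2\le3N^{-6}.$$
Consequently, $\widetilde F=(2F-\eta)/\eta^2$ satisfies
$$\widetilde F(x)=\|z\|^2+\|Ux\|^2+c^\top x+N^{-6}\|x\|^2+64k^2\sum_ix_i^2(1+v_i^\top z+\rho_i)^2.$$
For lead $a$, with error term $\rho_a$, minimizing a quadratic in one variable gives
$$z_a^2+t_a^2(1+z_a+\rho_a)^2\ge(1+\rho_a)^2\psi(t_a).\tag{9}$$
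Hence $\widetilde F\ge\Psi-O(N^{-5})$ on $X$. If there is no $k$-clique, Step 1 gives
$$\min_X\widetilde F\ge N^{-4}-O(N^{-5}).$$

If there is a $k$-clique, give the leads and the $Y$-groups the weights corresponding to the point with $\Psi=0$. Give hedge group $a$ the total weight $t_a/(8k)+\eta\psi(t_a)$. These weights sum to at most $3/4+k\eta<1$. Put the remainder in the slack group, and spread each group's weight evenly.

Then $z_0=0$ and $z_a=-\psi(t_a)$, so the left side of (9) is $\psi(t_a)+O(N^{-6})$. The non-lead assets contribute $O(k^2/M)$ to the last sum in $\widetilde F$. Thus
$$\min_X\widetilde F\le O(N^{-5}).$$

Approximating $\min_XF$ within $\epsilon=\eta^2N^{-4}/8$ distinguishes the two cases. The algorithm in the statement would therefore decide $k$-clique in time $f(384k^2)N^{o(k)}$, contrary to [3]. □

## 7 Conclusion

The parameter conditions of [8] do not make every KKT point of JMV a local minimizer. When the quadratic part is strictly convex on the budget hyperplane, the number $C$ gives sharp worst-case thresholds for local optimality, for global optimality and for the number of positions that must be fixed. Under the same assumption, a global minimizer can be approximated in polynomially many steps for each fixed $C$, with an exponent of order $\sqrt C$ that is optimal under ETH. Our global results do not cover penalties large enough to violate Assumption 1.
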